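# The Cost of a Late Change-Point for Greedy GLR Sampling of Multiple Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent samples one of $M$ Gaussian streams per time step and must detect an unknown mean shift in one of them. The ϵ-FOCuS and Decaying-ϵ-FOCuS algorithms favor the stream with the largest generalized likelihood ratio (GLR) statistic, and their delay guarantees concern a change at time $\nu=0$. We ask what a later change costs. For ϵ-FOCuS we prove that the extra delay is an explicit multiple of $\log\log\nu$, for most $\nu$ in a range that is doubly exponential in the threshold. Its worst-case delay therefore exceeds that of uniform sampling for every fixed $\epsilon<1$. For Decaying-ϵ-FOCuS with average run length $\gamma$, the worst-case delay is at least of order $(\log\gamma)^2$. We also remove a factor of $M$ from the known false alarm bounds, and we show that ranking streams by short windows gives first-order optimality.

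## 1. INTRODUCTION

We study how the delay of a bandit change detector depends on when the change occurs. Kartzman, Robinson, and Hale [6] introduced ϵ-FOCuS, which explores with probability ϵ and otherwise samples the stream with the largest GLR statistic. Kartzman, Hawkins, and Hale [5] then let ϵ decay. Neither algorithm needs a lower bound on the shift. Both works aim at Pollak's worst-case delay [11] and use the delay at $\nu=0$ as a surrogate for it. By that measure, the first algorithm is within a factor $1/(1-\epsilon)$ of optimal, and the second is approximately first-order optimal.

There is a reason to doubt the surrogate. Without a change, a GLR statistic grows like $\log\log t$ [1], and it is typically attained on a long window that new data barely move. An unchanged stream can then hold the greedy choice while the changed stream catches up on exploration samples alone. Mendelson and Tadmor [9] produce a related inertia in non-stationary bandits with adversarial rewards. Here it arises from noise.

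We compute the size of this effect. The main difficulty is that Pollak's criterion conditions on the absence of an earlier alarm. For late changes this event is extremely rare, and it depends on the adaptive sampling. We show that the conditioning can be applied to each stream separately. We then prove that the $\log\log$ growth survives it, by adapting a perturbation method of Richthammer [12] and Miłoś and Peled [10].

Other delay guarantees for this problem assume a known lower bound on the shift [16], a finite parameter set [2, 15], or known post-change distributions [4]. Our last result gives first-order optimality for the worst-case delay without these assumptions. It borrows from [15] the idea of steering with a short window.

## 2. PROBLEM FORMULATION

### 2.1 Background

For a sequence $x$ and an interval of indices $J$, let
$$S_J=\sum_{i\in J}x_i,\qquad Z_J=S_J/\sqrt{|J|},\qquad W_J=Z_J^2/2 .$$
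The GLR statistic [14] after $k$ observations is $V_k(x)=\max_{0\le j<k}W_{(j,k]}$, with $V_0=0$. We call the intervals $(j,k]$ the *windows* at position $k$. For adjacent intervals, the Cauchy–Schwarz inequality gives
$$W_{J\cup J'}\le W_J+W_{J'}. \tag{1}$$

Given a threshold $\lambda$, an interval *violates* if $W_J\ge\lambda$, that is, if $|Z_J|\ge b:=\sqrt{2\lambda}$. A sequence is *quiet* if none of its intervals violates. Let $q(k)$ be the probability that $k$ independent standard normals are quiet, and let $Q_k$ be their law given that they are quiet.

### 2.2 Problem Statement

There are $M\ge2$ independent streams. At time $t$ the agent samples stream $A_t$, chosen using past data and independent randomization. Observations are $\mathcal N(0,1)$, except that those of stream 1 after time $\nu$ are $\mathcal N(\mu,1)$, where $\mu\ne0$ is unknown. Let $I=\mu^2/2$. We write $\mathbb P_{M,\nu}$ and $\mathbb E_{M,\nu}$ for this model, with $\nu=\infty$ for no change, and $\mathcal F_t$ for the history.

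We call the sequence $X^{(m)}$ of successive observations of stream $m$ its *table*. By time $t$ the agent has read $N_t^{(m)}$ of its entries. Define
$$T_t^{(m)}=V_{N_t^{(m)}}(X^{(m)}),\qquad T_t=\max_mT_t^{(m)},\qquad \tau=\inf\{t:T_t\ge\lambda\}.$$
In the analysis, sampling continues after $\tau$.

**PROBLEM 1.** *For greedy GLR sampling, determine how*
$$D(\nu):=\mathbb E_{M,\nu}[\tau-\nu\mid\tau>\nu]$$
*depends on $\nu$, and estimate $\mathrm{CADD}:=\sup_\nu D(\nu)$ and $\mathrm{ARL}:=\mathbb E_{M,\infty}[\tau]$.*

Any procedure with $\mathrm{ARL}\ge\gamma$ has $\mathrm{CADD}\ge(1-o(1))(\log\gamma)/I$, even if it sees stream 1 at all times [7].

Unless stated otherwise, limits are taken as $\lambda\to\infty$ with the other parameters fixed. The positive constants $c$ and $C$ may depend on those parameters.

## 3. ALGORITHMS

The *leader* $m_t$ is the stream that maximizes $T_t^{(m)}$, with ties broken uniformly. We include it in $\mathcal F_t$.

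**ϵ-FOCuS** [6] samples a uniformly chosen stream with probability ϵ, and otherwise samples $m_{t-1}$. Each non-leader is thus sampled with probability $a$ and the leader with probability $p$, where
$$a=\epsilon/M,\qquad p=1-\epsilon+\epsilon/M .$$
We call a rule *ϵ-exploring* if it has the same independent exploration steps and acts arbitrarily otherwise.

**Decaying-ϵ-FOCuS** [5] explores with probability $\min\{1,M(t-\hat\nu_{t-1})^{-1/3}\}$. Here $\hat\nu_{t-1}$ is the time of the leader's last observation before its maximizing window, or 0 if there is none. If that window has length $u$, the exploration probability is at most $Mu^{-1/3}$.

**The windowed rule** is ϵ-FOCuS with $\epsilon=\lambda^{-1/4}$, except that the leader is chosen using only windows of length at most $\lceil\sqrt\lambda\rceil$. The stopping time still uses all windows.

## 4. MAIN RESULTS

### 4.1 Statements of Results

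We begin with the effect of conditioning on no alarm. Given a horizon $n$, let $\mathbb Q$ be $\mathbb P_{M,\infty}$ conditioned on the first $n$ entries of every table being quiet. Under $\mathbb Q$ these truncated tables have law $Q_n$, and they are independent of each other and of the agent's randomization.

**PROPOSITION 1.** *Let $n\ge2$ and suppose that $\delta:=\lambda^3e^{-\lambda}\log n\to0$. For every ϵ-exploring rule, every $\nu\le n$, and every $B\in\mathcal F_\nu$,*
$$\mathbb P_{M,\infty}(\tau>\nu)=(1+O(\delta))\,q(\nu),\qquad |\mathbb P_{M,\infty}(B\mid\tau>\nu)-\mathbb Q(B)|\le C\delta .$$
*The bound $\mathbb P_{M,\infty}(\tau>\nu)\ge(1-C\delta)q(\nu)$ holds for every sampling rule, with $C$ depending only on $M$.*

PROOF. See Section 7.3. □

Our main theorem gives the cost of a late change.

**THEOREM 1.** *For ϵ-FOCuS, $D(0)=\lambda/(pI)+O(1)$. Fix $\alpha\in(0,1)$, and let $n=n(\lambda)$ satisfy $\frac12\log\lambda\le\log\log n\le\alpha\lambda$. Then, uniformly over all but $o(n)$ of the times $\nu\le n$,*
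$$D(\nu)=\frac{\lambda}{pI}+(1+o(1))\,\frac{M-1}{M}\Big(\frac1a-\frac1p\Big)\frac{\log\log\nu}{I}. \tag{2}$$
*Consequently,*
$$\frac{M-1}{\epsilon}+\frac1{Mp}-o(1)\ \le\ \frac{\mathrm{CADD}}{\lambda/I}\ \le\ \frac M\epsilon+o(1). \tag{3}$$

PROOF. See Section 7.3. □

Letting the exploration decay changes the order of the worst-case delay.

**THEOREM 2.** *For Decaying-ϵ-FOCuS there is $c>0$, depending only on $M$, such that for all large $\lambda$ and every $\mu\neq0$,*
$$\max_{\nu\le2Me^{\lambda/2}}D(\nu)\ge c\lambda^2 .$$

PROOF. See Section 7.3. □

The false alarm bound in [5, 6] is $\mathbb E_{1,\infty}[\tau]/M$. Simulations in [5] suggest that the factor $M$ is unnecessary, and we confirm this.

**THEOREM 3.** *For large $\lambda$, every sampling rule has $\mathrm{ARL}\ge\mathbb E_{1,\infty}[\tau]-C\lambda^4$, where $C$ depends only on $M$. Every ϵ-exploring rule has $\mathrm{ARL}=\mathbb E_{1,\infty}[\tau]+O(\lambda^4)$.*

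PROOF. See Section 7.3. □

Removing long windows from the ranking eliminates the first-order loss.

**PROPOSITION 2.** *For every $\mu\ne0$, the windowed rule has $\mathrm{CADD}\le\lambda/I+O(\lambda^{3/4})$.*

PROOF. See Section 7.3. □

### 4.2 Discussion and Application of Results

The lower constant in (3) is the average of the reciprocals of $p,a,\dots,a$. These $M$ numbers sum to one, so the average exceeds $M$ whenever $\epsilon<1$. Uniform sampling is the case $\epsilon=1$. It has constant $M$ and, by Theorem 3, asymptotically the same ARL. Thus any fixed amount of greedy sampling worsens Pollak's delay. The bounds at $\nu=0$ in [5, 6] are unaffected, but they do not extend to the CADD.

Equation (2) also calibrates ϵ to a horizon. If $\log\log n\sim\alpha\lambda$ and $\rho=(M-1)/M$, then the coefficient of $\lambda/I$ is
$$\frac{1-\alpha\rho}{1-\rho\epsilon}+\frac{\alpha(M-1)}{\epsilon}.$$
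Its minimum over ϵ is $\big(\sqrt{1-\alpha\rho}+\sqrt{\alpha\rho(M-1)}\big)^2$, which runs from 1 at $\alpha=0$ to $M$ at $\alpha=1$.

For change times comparable to the ARL, the correction in (2) is only of order $\log\lambda$. The loss in Theorem 2 is larger and occurs long before the mean false alarm time. Every rule has $\mathrm{ARL}\le M\,\mathbb E_{1,\infty}[\tau]$, so the constraint $\mathrm{ARL}\ge\gamma$ forces $\lambda\ge(1-o(1))\log\gamma$ by Fact 2 below. Decaying-ϵ-FOCuS then has $\mathrm{CADD}\ge c(\log\gamma)^2$.

For the windowed rule, Theorem 3 shows that $\lambda=\log\gamma+\log\log\gamma$ meets the constraint for large $\gamma$. Proposition 2 then matches the lower bound of [7] for every $\mu\ne0$.

## 5. NUMERICAL EXAMPLE

We evaluate the asymptotic constants at the parameters used in [6], namely $M=10$, $\mu=1$, and $\epsilon=0.1$. These values come from the formulas above and are not simulations.

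| Rule and criterion | Asymptotic delay in units of $\lambda/I$ |
|---|---|
| ϵ-FOCuS, $\nu=0$ | 1.10 |
| ϵ-FOCuS, CADD | between 90.1 and 100 |
| Uniform sampling, CADD | 10 |
| Decaying-ϵ-FOCuS, CADD | unbounded |
| Windowed rule, CADD | 1 |

The coefficient of $\log\log\nu$ in (2) is about 178.

## 6. CONCLUSION

Under greedy GLR sampling, noise accumulated before a change delays its detection. We found the exact coefficient of this effect for ϵ-FOCuS and showed that the decaying schedule of [5] makes the worst case worse. Some gaps remain. The constants in (3) differ by a factor below $M/(M-1)$, and we have not closed this gap. We do not know whether the exceptional times in Theorem 1 can be removed, and we do not claim that the exponent in Theorem 2 is sharp.

## 7. APPENDIX

### 7.1 Basic Facts

**FACT 1 (Gaussian correlation inequality [13]).** *If $X$ is a centered Gaussian vector and $K,K'$ are convex sets symmetric about the origin, then $\mathbb P(X\in K\cap K')\ge\mathbb P(X\in K)\,\mathbb P(X\in K')$.*

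**FACT 2 ([14, Theorem 1]).** *There is $C_0>0$ such that $\mathbb E_{1,\infty}[\tau]=\sum_{k\ge0}q(k)\sim C_0e^\lambda/\sqrt\lambda$.*

**FACT 3 (Overshoot bound [8]).** *A random walk with $\mathcal N(I,2I)$ steps first reaches $[\lambda,\infty)$ at a time whose mean is at most $\lambda/I+C$, where $C$ depends only on $I$.*

### 7.2 Supporting Lemmas

**LEMMA 1.** *Let $y,u\ge1$. For independent standard normals, and also under $Q_n$, the probability that $W_J\ge y$ for some $J$ in a family is at most*

*(a) $C(k/u)y^2e^{-y}$ for the intervals of length at least $u$ in a given block of $k$ indices;*

*(b) $C\log(2k)\,y^2e^{-y}$ for the intervals of length at most $k$ containing a given index;*

*(c) $C\sqrt y\,e^{-y}$ for the windows at a given position with length in $[u,2u]$.*

PROOF. The complementary events are symmetric and convex, so by Fact 1 it suffices to treat independent normals.

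Consider first the intervals in the block with length in $[u,2u]$. Divide them into $O(ky^2/u)$ groups, within each of which either endpoint varies by at most $u/(4y)$. The intervals in a group share a core $J_0$ with $|J_0|\ge u/2$. Put $\theta=\sqrt{2y/|J_0|}$, so that $W_J\ge y$ implies $\theta|S_J|\ge2y$. Doob's $L^2$ inequality, applied on each side of the core, gives
$$\mathbb E\max_Je^{\pm\theta S_J}\le e^y\big(4e^{\theta^2u/(8y)}\big)^2\le16e^{y+1}.$$
By Markov's inequality each group contributes at most $Ce^{-y}$. Summing over dyadic lengths gives (a). It also gives (b), because the intervals with length in $[u,2u]$ that contain a given index lie in a block of $4u$ indices.

For (c), split the lengths into $O(y)$ ranges $[k_0,k_1]$ with $k_1\le(1+1/y)k_0$. By Lévy's inequality, each range contributes at most $2\mathbb P(|S_{[1,k_1]}|\ge\sqrt{2yk_0})\le Cy^{-1/2}e^{-y}$. □

The next lemma shows that quiet sequences still have large GLR statistics. The device of two opposite perturbations that slow down near a constraint comes from [10, 12].

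**LEMMA 2.** *Let $\ell=\log\log n\to\infty$ with $\ell\le\alpha\lambda$, where $\alpha<1$. Then $\mathbb E_{Q_n}|V_k-\ell|$ is $O(\ell)$ uniformly in $k\le n$, and it is $o(\ell)$ uniformly in $\sqrt n\le k\le n$.*

PROOF. Lemma 1(b) gives $\mathbb E_{Q_n}(V_k-\ell)^+=O(\log\ell)$. It remains to bound $V_k$ from below in probability when $k\ge\sqrt n$.

Fix $\eta\in(0,1/10)$, and set
$$\theta=(1-\eta)\sqrt{2\ell},\qquad R=\lceil8\ell\rceil,\qquad L=\lfloor\log k/\log R\rfloor=e^{\ell-o(\ell)}.$$
Note that $\theta/\sqrt R\le1/2$. Let $J_j$ be the window at position $k$ of length $R^j$, for $1\le j\le L$. Since $\eta$ is arbitrary, it suffices to show that
$$B=\Big\{\max_{j\le L}|Z_{J_j}|<(1-3\eta)\theta\Big\}$$
has $Q_n(B)\to0$.

*The perturbation.* Fix $j$ and write $w=R^j$. Call an interval short if its length is at most $w/R$, long if its length is at least $Rw$, and medium otherwise. For $i\in J_j$, let $z_i(x)$ be the maximum of $|Z_J(x)|$ over short intervals containing $i$. Define
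$$U_i(x)=\frac{\theta}{\sqrt w}\min\{1,(b-z_i(x))^+\}\quad(i\in J_j),$$
let $U_i=0$ for $i\notin J_j$, and put $\Psi^\pm(x)=x\pm U(x)$. In the supremum norm, $U$ has Lipschitz constant at most $\theta/\sqrt R\le1/2$. Hence the maps $\Psi^\pm$ are injective. They are also piecewise affine.

Let $\beta(x)$ be the fraction of $i\in J_j$ with $z_i\ge b-1$. Let $G_j$ be the set of quiet $x$ such that

- $\beta\le\theta^{-2}$;
- $|Z_J|\le\eta\theta$ for all medium $J$ meeting $J_j$;
- $|Z_J|<b-1$ for all long $J$ meeting $J_j$.

A long interval meeting $J_j$ contains one of its endpoints. By Lemma 1(b), both $\mathbb E_{Q_n}\beta$ and the probability that the third condition fails are therefore at most $e^{-(1-\alpha)\lambda+o(\lambda)}$. By Lemma 1(a), the second condition fails with probability at most $CR^2\theta^4e^{-\eta^2\theta^2/2}$. Thus $Q_n(G_j)\to1$ uniformly in $j$ and $k$.

For quiet $x$, the definition of $U$ gives
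$$|Z_J(U(x))|\le\begin{cases}\frac12\min\{1,b-|Z_J(x)|\},&J\text{ short},\\ \theta,&J\text{ medium},\\ \frac12,&J\text{ long}.\end{cases} \tag{4}$$
Since $(1+\eta)\theta<b$, both $\Psi^\pm(x)$ are quiet for $x\in G_j$.

*The Jacobian.* For almost every $x$, the numbers $|Z_J(x)|$ are distinct and avoid $0$, $b-1$, and $b$. Row $i$ of the derivative $U'$ vanishes unless $i\in J_j$ and $b-1<z_i<b$. In that case the row is $\pm\theta\mathbf 1_{J(i)}/\sqrt{w|J(i)|}$, where $J(i)$ attains $z_i$ and the sign depends only on $J(i)$.

Group these indices into classes according to $J(i)$. If such an index $i'$ lies in $J(i)$, then $z_{i'}\ge z_i$, with equality only within a class. Ordering the classes by $z_i$ therefore makes $U'$ block triangular on these indices.

The diagonal block of a class $\mathcal C$ with interval $J$ is a constant matrix. Since $\mathcal C\subset J$, its only nonzero eigenvalue $\kappa_{\mathcal C}$ satisfies
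$$|\kappa_{\mathcal C}|=\frac{\theta|\mathcal C|}{\sqrt{w|J|}}\le\theta\sqrt{|\mathcal C|/w}\le\tfrac12 .$$
Almost everywhere on $G_j$, it follows that
$$\det(\Psi^+)'\,\det(\Psi^-)'=\prod_{\mathcal C}(1-\kappa_{\mathcal C}^2)\ge e^{-2\theta^2\beta}\ge e^{-2}. \tag{5}$$

*Disjoint images.* Let $E_j$ be the set of quiet sequences for which $J_j$ is the only one of $J_1,\dots,J_L$ with $|Z_J|\ge(1-2\eta)\theta$. The other $J_i$ are short or long, and $Z_{J_j}(U)\ge(1-\beta)\theta$. By (4), both $\Psi^\pm$ map $B\cap G_j$ into $E_j$ when $\lambda$ is large.

Because $\|U\|_2\le\theta$, the standard normal density $\phi$ on $\mathbb R^n$ satisfies $\sqrt{\phi(\Psi^+x)\phi(\Psi^-x)}\ge e^{-\theta^2/2}\phi(x)$. Changing variables and using (5) with the arithmetic–geometric mean inequality gives
$$Q_n(E_j)\ge\tfrac12\sum_\pm Q_n\big(\Psi^\pm(B\cap G_j)\big)\ge e^{-1-\theta^2/2}Q_n(B\cap G_j).$$
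The $E_j$ are disjoint, so $1\ge Le^{-1-\theta^2/2}(Q_n(B)-o(1))$. Since $Le^{-\theta^2/2}\to\infty$, we obtain $Q_n(B)\to0$. □

The next lemma will exclude near ties between streams. Related one-dimensional estimates appear in [3].

**LEMMA 3.** *Suppose there is no change. Let $Y_H\in\mathbb R^2$ be a starting point plus the sums of the observations from two given streams over $H$ steps. For $\Lambda\ge1$, let $\pi(H)$ be the supremum of $\mathbb P(\operatorname{dist}_\infty(Y_H,\Gamma)\le\Lambda)$ over starting points, ϵ-exploring rules, and graphs $\Gamma$ of monotone functions on $\mathbb R$. Then $\pi(H)\to0$ as $H/\Lambda^2\to\infty$.*

PROOF. By monotonicity, one of the four open quadrants with vertex at the starting point misses $\Gamma$. Let $E$ be the event that over $k$ steps both coordinates move at least $\sqrt k$ in the directions of that quadrant. On $E$, the distance from $Y_k$ to $\Gamma$ is at least $\sqrt k$.

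Give the two streams means of size $8/(a\sqrt k)$ in those directions. With probability tending to one, each is sampled at least $ak/2$ times and so gains a drift of at least $4\sqrt k$. Each centered sum has variance at most $k$. By Chebyshev's inequality, $E$ then has probability at least $1/2$ for $k\ge k_0$. The likelihood ratio has second moment at most $e^{64/a^2}$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\ge c_0:=e^{-64/a^2}/4$ under the original law.

Let $H\ge\max\{\Lambda^2,k_0\}$ and $H'\ge RH$, with $R\ge5$, and take $k=H'-H$. On $E$, returning to within $\Lambda$ of $\Gamma$ has probability at most $C/R$ by Chebyshev's inequality. Hence
$$\pi(H')\le(1-c_0)\pi(H)+C/R .$$
Iteration gives $\limsup\pi\le C/(c_0R)$, and $R$ is arbitrary. □

**LEMMA 4.** *Consider a rule that explores with probability ϵ and otherwise samples a leader, which may be any function of the history. Condition on any history at time $\nu$ with $\tau>\nu$. Let $\Delta=\tau-\nu$, let $n_s$ count the samples of stream 1 in $(\nu,\nu+s]$, and let $K=\#\{0\le s<\Delta:m_{\nu+s}\ne1\}$. Then, with $C$ depending only on $I$,*
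$$a\,\mathbb E\Delta\le\mathbb En_\Delta\le\frac\lambda I+C,\qquad \mathbb E\Delta=\frac{\mathbb En_\Delta}{p}+\Big(1-\frac ap\Big)\mathbb EK .$$

PROOF. Let $\xi_i$ be the post-change observations of stream 1, and put $L_k=\mu\sum_{i\le k}\xi_i-Ik$. Since $W_{[1,k]}(\xi)\ge L_k$, the count $n_\Delta$ is at most the first $k$ with $L_k\ge\lambda$. Fact 3 bounds its mean.

Stream 1 is sampled at time $\nu+s+1$ with conditional probability $p-(p-a)\mathbf 1\{m_{\nu+s}\ne1\}\ge a$. Summing over $s<\Delta$ gives the other two relations. □

### 7.3 Proofs of Main Results

**PROOF OF PROPOSITION 1.** Write $\mathbb P=\mathbb P_{M,\infty}$.

*One stream.* Apply Lemma 1(b) to the intervals that cross the cut after index $j$. With Fact 1, this gives
$$(1-C\delta)q(j)q(k)\le q(j+k)\le q(j)q(k)\qquad(j+k\le n).$$
Let $r=-n^{-1}\log q(n)$ and $g(k)=\log q(k)+rk$. Then $g(n)=0$ and $|g(j+k)-g(j)-g(k)|\le C\delta$.

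Let $g^*=\max_{k\le n/2}|g(k)|$. Comparing $k$ with $n-k$ gives $|g(k)|\le g^*+C\delta$ for all $k\le n$. Doubling an index that attains $g^*$ then gives $2g^*\le g^*+2C\delta$. Hence
$$q(k)=(1+O(\delta))e^{-rk}\qquad(k\le n). \tag{6}$$

*Lower bound.* Let $\mathcal K$ be the event that all tables are quiet on $(0,n]$, so that $\mathbb P(\mathcal K)=e^{-rMn}$. Let $E_\nu\supset\mathcal K$ be the event that every table is quiet on each of $(0,N_\nu^{(m)}]$ and $(N_\nu^{(m)},n]$.

Given $\mathcal F_\nu$, the unread entries are independent standard normals, and there are $Mn-\nu$ of them up to index $n$. By (6), for $B\in\mathcal F_\nu$,
$$e^{r\nu}\mathbb P(B,\tau>\nu)=(1+O(\delta))\frac{\mathbb P(B\cap E_\nu)}{\mathbb P(\mathcal K)}\ge(1-C\delta)\mathbb Q(B). \tag{7}$$
This holds for every rule and proves the last assertion.

*Upper bound.* Now let the rule be ϵ-exploring, and put $f^*=\max_{t\le n}e^{rt}\mathbb P(\tau>t)$. On $E_\nu\setminus\mathcal K$ some table has a violating interval in $(0,n]$. Every such interval in table $m$ contains $N_\nu^{(m)}$ and $N_\nu^{(m)}+1$.

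Fix a power of two $u$. Consider the part of $E_\nu\setminus\mathcal K$ on which the shortest such interval, over all tables, has length in $[u,2u)$. Set
$$d=\lceil8(u+\lambda)/a\rceil,\qquad s=(\nu-d)^+,\qquad B_m=\big(N_s^{(m)},\ \min\{n,N_s^{(m)}+d+2u\}\big].$$
Let $F$ be the event that $s>0$ and exploration selects some stream fewer than $2u$ times in $(s,\nu]$. It is independent of the tables and $\mathcal F_s$, and a Chernoff bound gives $\mathbb P(F)\le Me^{-\lambda}$. Outside $F$, the shortest violating interval lies in its table's block $B_m$. The event under consideration therefore implies all of the following:

1. $\tau>s$.
2. Each table is quiet between the end of $B_m$ and $n$.
3. No $B_m$ contains a violating interval shorter than $u$.
4. Either $F$ occurs or some $B_m$ contains a violating interval of length at least $u$.

Condition on $\mathcal F_s$, which fixes the blocks. Since $|B_m|/u\le C\lambda$, Lemma 1(a) bounds the probability of a violation of length at least $u$ in $B_m$ by $C\lambda^3e^{-\lambda}$. By Fact 1, this bound persists given condition 3. In particular, condition 3 has probability at most $\prod_m2q(|B_m|)$.

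Condition 2 is independent of conditions 3 and 4. By (6), all four hold with probability at most
$$C\lambda^3e^{-\lambda}\,\mathbb P(\tau>s)\,e^{-r(Mn-s)}\le C\lambda^3e^{-\lambda}f^*\,\mathbb P(\mathcal K).$$
Summing over the $O(\log n)$ values of $u$ gives $\mathbb P(E_\nu)\le(1+C\delta f^*)\mathbb P(\mathcal K)$.

The equality in (7) now yields $f^*\le1+C\delta+C\delta f^*$, so $f^*\le1+C\delta$. With (6) and (7), this proves the survival estimate. It also gives $\mathbb P(B\mid\tau>\nu)\ge(1-C\delta)\mathbb Q(B)$. Applying this to $B$ and to its complement finishes the proof. □

**PROOF OF THEOREM 1.** Put $\ell=\log\log n$, $\alpha'=(1+\alpha)/2$, $H=\lceil\lambda^5\rceil$, and $w=\lceil\lambda^{12}\rceil$. Here $\delta\le\lambda^3e^{-(1-\alpha)\lambda}$. In this proof, $\mathbb P$ and $\mathbb E$ refer to $\mathbb P_{M,\nu}(\cdot\mid\tau>\nu)$. Let $\tilde T_\nu$ be the largest $W_J$ over windows of length at most $2w$ in any stream at time $\nu$.

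*Step 1: Typical change times.* Under $\mathbb Q$, given the tables, a stream stays at any one position for an expected time of at most $1/a$. Therefore, for nonnegative functions $g_k$,
$$\sum_{\nu=1}^n\mathbb E_{\mathbb Q}\,g_{N_\nu^{(m)}}(X^{(m)})\le\frac1a\sum_{k=0}^n\mathbb E_{Q_n}g_k .$$
Apply this with Lemma 2 and Lemma 1(b). Then use Proposition 1, noting that all statistics at time $\nu$ are below $\lambda$ under both laws. Averaged over $\nu\le n$, we find that

- $\mathbb E|T_\nu^{(m)}-\ell|$ is $o(\ell)$;
- $\mathbb E\tilde T_\nu$ is $O(\log\log\lambda)=o(\ell)$;
- $\mathbb P(T_\nu>\alpha'\lambda)$ is at most $e^{-c\lambda}$.

By Markov's inequality, we may discard $o(n)$ times so that the remaining ones satisfy $\nu\ge\max\{H,\sqrt n\}$ and, uniformly,
$$\max_m\mathbb E|T_\nu^{(m)}-\ell|=o(\ell),\qquad\mathbb E\tilde T_\nu=o(\ell),\qquad\mathbb P(T_\nu>\alpha'\lambda)\le1/\lambda. \tag{8}$$
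Fix any sequence of such times. For them, $\log\log\nu=\ell+O(1)$.

*Step 2: Old windows keep their order.* At times $t\ge\nu$, call a window *old* if at least $w$ of its entries were read by time $\nu-H$, and *young* otherwise. A young window has at most $2w$ entries read by time $\nu$. By (8), with probability $1-o(1)$ every $T_\nu^{(m)}$ is attained on an old window.

Index the old windows of stream $m$ by their starting points $j$. Let $S_j$ and $k_j\ge w$ be their sums and lengths at time $\nu-H$. For each sign $\varsigma$, define
$$F_{m,\varsigma}(z)=\max_j\ \varsigma\,(S_j+z)/\sqrt{k_j}.$$
When old windows exist, this is an $\mathcal F_{\nu-H}$-measurable, strictly monotone bijection of $\mathbb R$ with Lipschitz constant at most $w^{-1/2}$. Let $Y_t^{(m)}$ be the sum of stream $m$'s observations in $(\nu-H,t]$.

Suppose that $\nu\le t\le\nu+H$ and
$$\max_m|Y_t^{(m)}-Y_\nu^{(m)}|\le\lambda^2-1. \tag{9}$$
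Each old window $J$ then has $|Z_J|\le2b$ and length at most $k_j+2H$. Hence
$$\big|Z_J\sqrt{k_j}-S_j-Y_t^{(m)}\big|\le2bH/\sqrt w\le1 .$$
By monotonicity, the maximum of $\varsigma Z_J$ over old windows equals $F_{m,\varsigma}(z)$ for some $z$ within $\lambda^2$ of $Y_\nu^{(m)}$.

For $m\ne m'$, each set $\{(z,z'):F_{m,\varsigma}(z)=F_{m',\varsigma'}(z')\}$ is the graph of a monotone function. Apply Lemma 3 from time $\nu-H$ with $\Lambda=\lambda^2$. Given any history at that time, $(Y_\nu^{(m)},Y_\nu^{(m')})$ is farther than $\lambda^2$ from this graph with probability $1-o(1)$. This remains true given $\tau>\nu$, since Proposition 1, (6), and Lemma 1(a) give
$$\mathbb P_{M,\infty}(\tau>\nu\mid\tau>\nu-H)=(1+O(\delta))q(H)\to1 .$$

On this event, each difference $F_{m,\varsigma}(z)-F_{m',\varsigma'}(z')$ has constant sign on the square of radius $\lambda^2$ about that point. With probability $1-o(1)$ we therefore have the following. At every $t\in[\nu,\nu+H]$ satisfying (9), stream $m_\nu$ has the strictly largest statistic over old windows, and this statistic is $(1+o(1))\ell$.

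*Step 3: Time spent behind the leader.* We use the notation of Lemma 4. Let $\zeta^{(m)}$ be the post-change observations of stream $m$ minus their means. Define
$$\Xi_s=\max_m\max_{J\subset[1,s]}W_J(\zeta^{(m)}),$$
and let $e_s$ count the exploration samples of stream 1 in $(\nu,\nu+s]$.

Let $\sigma$ be the last $s$ with $\Xi_s>\sqrt s$ or $|e_s-as|>s^{3/4}$, and let $\sigma=0$ if there is none. Its law does not depend on $\lambda$ or $\nu$. Union and Hoeffding bounds give $\mathbb P(\sigma>s)\le Ce^{-c\sqrt s}$.

Let $\hat T_s^{(m)}$ be the GLR statistic at time $\nu+s$ computed from post-change observations only. Then
$$\Big|\sqrt{\hat T_s^{(1)}}-\sqrt{In_s}\Big|\le\sqrt{\Xi_s},\qquad \hat T_s^{(m)}\le\Xi_s\quad(m\ne1). \tag{10}$$
By (1), every window of stream $m$ has $W_J\le T_\nu+\hat T_s^{(m)}$, and every young window has $W_J\le\tilde T_\nu+\hat T_s^{(m)}$.

For $s>\sigma$, the inequality $n_s\ge e_s$ gives
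$$T_{\nu+s}^{(1)}\ge aIs-Cs^{3/4},\qquad T_{\nu+s}^{(m)}\le T_\nu+\sqrt s\quad(m\ne1). \tag{11}$$
Thus stream 1 leads for all $s\ge s^*$, where
$$s^*=\sigma+\lceil T_\nu/(aI)+C(1+T_\nu)^{3/4}\rceil .$$
So $K\le s^*$. By (8), $s^*/\ell\to1/(aI)$ in $L^1$, and therefore $K/\ell$ is uniformly integrable.

Let $\bar s=\lceil2\ell/(aI)\rceil$. With probability $1-o(1)$ we have $s^*<\bar s$ and $\Xi_{\bar s}\le\sqrt{\bar s}$, and then (9) holds through time $\nu+\bar s$. During this time, by (8) and (10), the young windows of the unchanged streams have statistic $o(\ell)$ with probability $1-o(1)$. We work on these events and that of Step 2.

If $m_\nu=1$, then stream 1 leads through time $\nu+\bar s$, and it leads afterward because $s^*<\bar s$. Hence $K=0$.

If $m_\nu\ne1$, fix $\eta\in(0,1)$ and consider $s\le(1-\eta)\ell/(aI)$. Until stream 1 first leads, $n_s=e_s$. By (10), with probability $1-o(1)$ its young windows then have statistic at most $(1-\eta+o(1))\ell$ for all these $s$. By Step 2 and induction on $s$, stream 1 does not lead in this range. No alarm occurs either, since all statistics are at most $(1+o(1))\ell<\lambda$. Hence $(1-\eta)\ell/(aI)\le K\le s^*$.

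It follows that $K/\ell-\mathbf 1\{m_\nu\ne1\}/(aI)\to0$ in probability. By symmetry, $\mathbb P(m_\nu=1)=1/M$. Uniform integrability gives
$$\mathbb EK=\frac{M-1}{M}\,\frac{\ell}{aI}+o(\ell). \tag{12}$$

*Step 4: Samples needed from stream 1.* The event $G=\{T_\nu\le\alpha'\lambda,\ \sigma\le\lambda\}$ has probability $1-O(1/\lambda)$. On $G$, (11) gives $\Delta\le C_1\lambda$ for a constant $C_1>1$. Up to that time the unchanged streams have statistics at most $\alpha'\lambda+C\sqrt\lambda<\lambda$. The old windows of stream 1 have $|Z_J|\le\sqrt{2\alpha'\lambda}+C\lambda/\sqrt w<b$.

The alarm therefore comes from a young window of stream 1. Its post-change part $J=(j,n_\Delta]$ satisfies
$$W_J(\xi)\ge\lambda-\tilde T_\nu\ge(1-\alpha')\lambda .$$
Since $W_J(\zeta^{(1)})\le C\sqrt\lambda$, this forces $|J|\ge c\lambda$.

Let $\Xi^*$ be the maximum of $W_J(\zeta^{(1)})$ over $J\subset[1,C_1\lambda]$ with $|J|\ge c\lambda$. Lemma 1(a) gives $\mathbb E\Xi^*=O(1)$. Let $L_*=\inf_{j\ge0}L_j$. Since $e^{-L_j}$ is a martingale, $\mathbb EL_*\ge-1$.

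Expanding the square gives $W_J(\xi)=L_{n_\Delta}-L_j+W_J(\zeta^{(1)})$. Therefore
$$L_{n_\Delta}\ge\lambda\mathbf 1_G-\tilde T_\nu-\Xi^*+L_* .$$
Wald's identity and (8) yield $I\,\mathbb En_\Delta=\mathbb EL_{n_\Delta}\ge\lambda-o(\ell)$. Combining this with (12) and Lemma 4 proves (2).

When $\nu=0$, we have $T_\nu=\tilde T_\nu=0$ and all windows are young. The bound $K\le s^*$ gives $\mathbb EK=O(1)$, and Step 4 gives $\mathbb En_\Delta=\lambda/I+O(1)$. This proves the formula for $D(0)$.

For the lower bound in (3), take $n=\lfloor\exp(e^{\alpha\lambda})\rfloor$ in (2) and then let $\alpha\uparrow1$. The upper bound follows from Lemma 4. □

**PROOF OF THEOREM 2.** Write $\mathbb P=\mathbb P_{M,\infty}$. Let $n=\lfloor e^{\lambda/2}\rfloor$ and $\mathcal A=\{\tau\le2Mn\}$. Lemma 1(a) gives $\mathbb P(\mathcal A)\le e^{-\lambda/3}$. Fix an integer $y\in[\lambda/200,\lambda/100]$, and set
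$$w=\lceil e^{4y}\rceil,\qquad h=\lceil e^{6y}\rceil,\qquad d=d_y=2\lfloor c_1e^y/\sqrt y\rfloor,$$
where $c_1>0$ is chosen below. Let $H_t$ be the event that at time $t$ some stream has a window with length in $[n^{1/4},n^{1/2}]$ and $W_J\ge y+1$.

*Step 1: The frequency of $H_t$.* At a fixed position $k\ge\sqrt n$ of a table, consider the windows in this range with lengths $\lceil e^{i/y}\rceil$, for integers $i$. There are $\Theta(\lambda y)$ of them. Each has $Z_J\ge\sqrt{2y+2}$ with probability $p_y\asymp y^{-1/2}e^{-y}$.

Windows $i$ and $j$ have correlation $\rho\le e^{-|i-j|/(3y)}$. Considering the sum of their two $Z$ values shows that both exceed this level with probability at most
$$Cp_ye^{-y(1-\rho)/2}\le Cp_ye^{-c\min\{|i-j|,y\}}.$$
The sum over $j$ is $O(p_y)$. By the second moment inequality, position $k$ has a window of the kind required by $H_t$ with probability at least $c\lambda\sqrt y\,e^{-y}$.

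These events are independent at positions more than $\sqrt n$ apart. Their count over $\sqrt n\le k\le n$ thus has variance at most $C\sqrt n$ times its mean. With probability $1-o(1)$, the count is at least half its mean in every table. Some stream is sampled $n$ times by time $Mn$, so
$$\sum_{t\le Mn}\mathbb P(H_t)\ge cn\lambda\sqrt y\,e^{-y}. \tag{13}$$

*Step 2: Exploration is rare after $H_t$.* Condition on a history in $H_t$, where $t\le Mn$. With probability $1-o(1)$, all partial sums of the next $h$ entries of each table are at most $h$ in absolute value. Since $hn^{-1/8}\le e^{-cy}$, the long window then keeps the leader's statistic at least $y$ throughout $[t,t+h]$.

Let $u_{m,i}$ be the length of the shortest window with $W_J\ge y$ after $i$ new entries of table $m$, or $\infty$ if there is none. For $i\ge w$, the windows of length at most $w$ contain only new entries. Summing Lemma 1(c) over dyadic lengths gives
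$$\mathbb E\,u_{m,i}^{-1/3}\le w^{-1/3}+C\sqrt y\,e^{-y}\le C'\sqrt y\,e^{-y}.$$

The leader is sampled with probability at least $1/M$ at each step. Given the tables, a stream therefore leads at any one position for at most $M$ steps in expectation. Hence the expected number of exploration steps in $(t,t+h]$ taken while the leader's statistic is at least $y$ is at most
$$M^2\sum_m\sum_{i=0}^h\mathbb E\,u_{m,i}^{-1/3}\le C(w+h\sqrt y\,e^{-y})\le C_2c_1h/d, \tag{14}$$
where $C_2$ does not depend on $c_1$.

*Step 3: Long runs on one stream.* In each table, cut the new entries with indices in $(w,h/M]$ into blocks of length $2d$. Call a block *rising* if both of the following hold:

- At the position just before the block, all windows of length at most $w$ have $W_J<y$.
- The block's partial sums of lengths $d,\dots,2d$ are all at least $\sqrt d$ after multiplication by the sign of the sum over the maximizing window at that position.

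The second condition holds independently across blocks, with probability bounded below by an absolute constant. The first fails with probability $o(1)$ by Lemma 1(b). With probability $1-o(1)$, every table thus has at least $c_3h/d$ rising blocks, where $c_3$ does not depend on $c_1$. Choose $c_1=c_3/(8C_2)$.

Some stream is sampled at least $h/M$ times in $(t,t+h]$, and it reads its blocks during disjoint time spans. By (14) and Markov's inequality, with probability at least $1/2$ the leader's statistic stays at least $y$ and at least $c_3h/(2d)$ of this stream's rising blocks have spans with no exploration step.

Consider such a block, outside $\mathcal A$. At its start the stream leads, with some statistic $v\in[y,\lambda)$. The maximizing window has sum $S$ and length $u>w$. After $i\in[d,2d]$ entries of the block, the extension of this window has
$$|Z_J|\ge\frac{|S|+\sqrt d}{\sqrt{u+2d}}>\frac{|S|}{\sqrt u},$$
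because $|S|d/u\le bd/\sqrt w<\sqrt d$. The stream's statistic then exceeds $v$.

A greedy step changes only the largest statistic, so it cannot increase the second largest. The latter thus stays at most $v$ throughout the span, and the last $d$ entries of the block are read at consecutive times.

Let $R_\nu=\{A_{\nu+1}=\dots=A_{\nu+d/2}\}$. We have shown that, given a history in $H_t$, with probability at least $1/2$ either $\mathcal A$ occurs or $R_\nu$ holds for at least $c_3h/4$ times $\nu\in[t,t+h)$.

*Step 4: Summation.* Sum over $t\le Mn$, noting that each $\nu$ is counted at most $h$ times. By (13) and the bound on $\mathbb P(\mathcal A)$,
$$\sum_{\nu<Mn+h}\mathbb P(R_\nu,\ \tau>\nu+d/2)\ge c\sum_{t\le Mn}\big(\tfrac12\mathbb P(H_t)-\mathbb P(\mathcal A)\big)\ge\frac{cn\lambda}{d_y}.$$
By symmetry, adding the requirement $A_{\nu+1}\ne1$ multiplies each term on the left by $(M-1)/M$. On the resulting event, no post-change observation of stream 1 is read by time $\nu+d/2$, so the event has the same probability under $\mathbb P_{M,\nu}$. Hence
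$$\sum_{\nu\le2Mn}\mathbb P_{M,\nu}(\tau-\nu>d_y/2)\ge cn\lambda/d_y .$$

The $d_y$ grow geometrically, so $(\tau-\nu)^+\ge c\sum_yd_y\mathbf 1\{\tau-\nu>d_y/2\}$. There are $\Theta(\lambda)$ values of $y$, and therefore
$$\sum_{\nu\le2Mn}D(\nu)\ge\sum_{\nu\le2Mn}\mathbb E_{M,\nu}(\tau-\nu)^+\ge cn\lambda^2 .$$
Dividing by the number of terms proves the result. □

**PROOF OF THEOREM 3.** Apply Proposition 1 with $n=\lceil e^{2\lambda}\rceil$, so that $\delta=O(\lambda^4e^{-\lambda})$. By Fact 2, $\sum_kq(k)\le e^\lambda$ for large $\lambda$. Summing the survival bounds over $\nu\le n$ thus gives an error of $O(\lambda^4)$.

It remains to bound the terms with $\nu>n$. Markov's inequality and submultiplicativity give $q(k)\le2^{-\lfloor k/\lceil2e^\lambda\rceil\rfloor}$. Also, $\mathbb P_{M,\infty}(\tau>\nu)\le Mq(\lceil\nu/M\rceil)$, because some stream has been sampled at least $\nu/M$ times. These terms therefore contribute $o(1)$ to both run lengths. □

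**PROOF OF PROPOSITION 2.** Let $w=\lceil\sqrt\lambda\rceil$, so that $a=\lambda^{-1/4}/M$ and $w/a=O(\lambda^{3/4})$. Condition on any history with $\tau>\nu$, and use Lemma 4. The expected time until every stream has $w$ post-change samples is at most $Mw/a$.

Except with probability $C\lambda^2we^{-Iw/9}$, every interval of length at most $w$ among the first $\lambda^2$ centered post-change observations of each stream has $W_J<Iw/9$. On this event, once all streams have $w$ new samples, stream 1 has ranking statistic above $4Iw/9$ and the others have ranking statistics below $Iw/9$. Stream 1 then leads through time $\nu+\lambda^2$.

For $s\ge\lambda^2$, the event $\Delta>s$ requires either fewer than $k=\lfloor as/2\rfloor$ exploration samples of stream 1 or $L_k<\lambda$. Each has probability at most $e^{-cas}$, so $\mathbb E(\Delta-\lambda^2)^+=o(1)$.

Hence $\mathbb EK=O(\lambda^{3/4})$. Since $1/p=1+O(\lambda^{-1/4})$, Lemma 4 gives $\mathbb E\Delta\le\lambda/I+O(\lambda^{3/4})$, uniformly over $\nu$ and the history. □
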